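# A Bounded Model Property for a Bisimulation-Invariant Fragment of Fuzzy PDL under Witnessed Semantics over BL-Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen proved that, over a linear residuated lattice, formulas of fuzzy propositional dynamic logic are invariant under fuzzy bisimulations between witnessed models, provided that tests are omitted and every implication has a truth constant on one side. We ask whether reasoning in this fragment is decidable. Under the Łukasiewicz and product t-norms, several neighbouring logics that can refer to unbounded depth are undecidable. We prove that, over every BL-chain, and hence for every continuous t-norm, the values of finitely many formulas of the fragment at a state of a witnessed model are realized exactly in a model of doubly exponential size. For rational constants, witnessed satisfiability, validity and equivalence are therefore decidable under the Gödel, Łukasiewicz and product t-norms. Under the Łukasiewicz t-norm the results hold for arbitrary models. In that case, satisfiability to degree 1 is EXPTIME-hard, yet the greatest value of a formula can be approximated within $2^{-k}$ in space polynomial in $k$ and the size of the formula.

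## 1. Introduction

Propositional dynamic logic (PDL) owes much of its usefulness to two facts: its formulas are invariant under bisimulations, and its satisfiable formulas have models of bounded size [9].

Nguyen [17] established a fuzzy counterpart of the first fact. Over a linear residuated lattice, his invariance theorem covers the fragment $\mathit{fPDL}^{-\{\to,?\}}$, which we call $\mathit{fPDL}^-$. It has all regular programs, has no tests, and allows an implication only if one side is a truth constant. Under the Łukasiewicz and product t-norms, he showed that the fragment has the Hennessy–Milner property for image-finite models, and that adding tests or unrestricted implication destroys invariance.

This article asks whether the second fact also holds for $\mathit{fPDL}^-$. Many-valued dynamic logics are known to be decidable over finite algebras [21, 22, 23]. Over $[0,1]$ with the Łukasiewicz or product t-norm, access to unbounded depth often causes undecidability. This happens with general concept inclusions [4, 5], transitive relations [24] and global consequence [25]. Gebhart, Schröder and Wild [10] regained decidability by restricting the Łukasiewicz connectives as in $\mathit{fPDL}^-$. However, they interpret the diamond by the minimum, which keeps all relevant thresholds on a finite grid. In $\mathit{fPDL}^-$, weights are multiplied along paths of unbounded length, and thresholds leave the grid generated by the constants (Example 2.2).

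We answer the question positively, with three results.

- Over every BL-chain, the values of formulas of $\mathit{fPDL}^-$ at a state of a witnessed model are realized in a model of doubly exponential size. The bound depends neither on the chain nor on the values of the constants (Theorem 4.1).
- For rational constants, reasoning over witnessed models is decidable for every continuous t-norm that is definable without parameters in the ordered field of reals (Corollary 5.1).
- Under the Łukasiewicz t-norm, with rational constants and arbitrary models, every formula has a greatest value, which is rational and computable. Deciding whether it is 1 is EXPTIME-hard, while approximating it within $2^{-k}$ needs only polynomial space (Theorems 5.2 and 5.3).

The main proof rests on the following idea. Lowering the weight of a transition tightens the one existential requirement that the transition witnesses, and relaxes all universal requirements. Without tests, a requirement can be tightened only a bounded number of times. So along a long branch there must be moments at which no requirement has recently been tightened more than it has been relaxed. Such a moment may fall in the middle of a transition. By changing the weight of that transition, we can close the branch into a loop.

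Section 2 fixes the algebraic and logical setting, and Section 3 introduces tableaux. Section 4 proves the bounded model property, and Section 5 gives the algorithmic results. Sections 6 and 7 discuss related work and conclude. The appendix proves an algebraic lemma.

## 2. Preliminaries

### 2.1. BL-Chains

A *residuated lattice* $\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a bounded lattice with a commutative monoid $\langle L,\otimes,1\rangle$ such that $x\otimes y\le z$ iff $x\le(y\Rightarrow z)$. We freely use the monotonicity laws, $x\otimes(x\Rightarrow y)\le y$, and $((x\otimes y)\Rightarrow z)=(x\Rightarrow(y\Rightarrow z))$.

A *BL-chain* is a linear residuated lattice in which $x\otimes(x\Rightarrow y)=\min\{x,y\}$. The interval $[0,1]$ with any continuous t-norm is a BL-chain. The Gödel, Łukasiewicz and product t-norms are $\min\{x,y\}$, $\max\{0,x+y-1\}$ and $xy$. Throughout, $L$ is a BL-chain.

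We use the ordinal sum theorem of Aglianò and Montagna [1], combined with the representation of its summands by ordered groups [2, 6]. It states that $L\setminus\{1\}$ is partitioned into intervals, called *blocks*, with two properties.

- If $x$ is in a lower block than $y$, then $x\otimes y=x$ and $(y\Rightarrow x)=x$.
- For each block $B$, the set $B\cup\{1\}$ is closed under $\otimes$ and $\Rightarrow$. There are a linearly ordered abelian group $G$ and an order isomorphism $\lambda$ from $B\cup\{1\}$ onto a set $\Lambda\subseteq G$ of the form $\{z\mid z\le0\}$ or $\{z\mid u\le z\le0\}$ such that
$$\lambda(x\otimes y)=\mathrm{cl}(\lambda(x)+\lambda(y)),\qquad \lambda(x\Rightarrow y)=\mathrm{cl}(\lambda(y)-\lambda(x)).\tag{1}$$
Here $\mathrm{cl}(z)$ is the element of $\Lambda$ nearest to $z$.

We treat $\{1\}$ as the top block, with $G=\{0\}$. A *block filter* is a non-empty up-set that is a union of blocks. For a block $B$, let $B^\uparrow$ be the union of the blocks above $B$, and let $F_B=B\cup B^\uparrow$. Extend $\lambda$ to $F_B$ by giving it the value $0$ on $B^\uparrow$. Then (1) holds on all of $F_B$.

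For a fixed block $B$ and an up-set $X$ of $G$, put
$$\mathrm{cut}(+1,X)=\{v\in F_B\mid \lambda(v)\in X\},\qquad \mathrm{cut}(-1,X)=\{v\in F_B\mid -\lambda(v)\in X\}\cup(L\setminus F_B).$$

The *elementary maps with parameter $a$* are $v\mapsto a\otimes v$, $v\mapsto(a\Rightarrow v)$ and $v\mapsto(v\Rightarrow a)$. A set $U$ *splits* a set $A$ if $A$ meets both $U$ and its complement. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $g$ be an elementary map with parameter $a$, let $F$ be a block filter, and let $U\subseteq L$.*

1. *If $a\in F$, then $g(F)\subseteq F$. Otherwise $g$ is constant on $F$. Hence $g^{-1}(U)$ splits $F$ only if $a\in F$ and $U$ splits $F$.*
2. *The map $g$ sends $L\setminus F$ into $(L\setminus F)\cup\{1\}$. If $a\in F$ and $v\notin F$, then $a\otimes v=(a\Rightarrow v)=v$.*
3. *Let $J$ be an interval that is a union of blocks. If $a\notin J$ and $U$ does not split $J$, then $g^{-1}(U)$ does not split $J$.*
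4. *Let $B$ be a block. An up-set (for $\sigma=+1$) or down-set (for $\sigma=-1$) that splits $F_B$ but not $B^\uparrow$ has the form $\mathrm{cut}(\sigma,X)$. If $\mathrm{cut}(\sigma,X)$ splits $F_B$ and $a\in F_B$, then its preimages under the three elementary maps are, respectively,*
$$\mathrm{cut}(\sigma,X-\sigma\lambda(a)),\qquad \mathrm{cut}(\sigma,X+\sigma\lambda(a)),\qquad \mathrm{cut}(-\sigma,X-\sigma\lambda(a)).$$

### 2.2. The Logic

Let $\varrho$ range over actions, $p$ over propositions and $a$ over $L$. The programs and formulas of $\mathit{fPDL}^-$ are
$$\alpha::=\varrho\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*,$$
$$\varphi::=a\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid a\to\varphi\mid\varphi\to a\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi.$$
We regard $a\to\cdot$ and $\cdot\to a$ as unary connectives, and write $\neg\varphi$ for $\varphi\to0$. The *length* $|\varphi|$ counts each constant as one symbol.

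A *model* $\mathcal M$ has a non-empty set $\Delta$ of states and maps $p^{\mathcal M}:\Delta\to L$ and $\varrho^{\mathcal M}:\Delta^2\to L$. The symbols $\wedge,\vee,\to,\cup$ are interpreted by $\min,\max,\Rightarrow,\max$, and $\circ$ by sup-$\otimes$ composition. The value $(\alpha^*)^{\mathcal M}(x,y)$ is the supremum of the $\otimes$-products of $\alpha^{\mathcal M}$ along finite sequences from $x$ to $y$. Finally,
$$(\langle\alpha\rangle\psi)^{\mathcal M}(x)=\sup_y\big(\alpha^{\mathcal M}(x,y)\otimes\psi^{\mathcal M}(y)\big),\qquad([\alpha]\psi)^{\mathcal M}(x)=\inf_y\big(\alpha^{\mathcal M}(x,y)\Rightarrow\psi^{\mathcal M}(y)\big).$$
A model is *witnessed* if all these suprema and infima are attained [11, 17]. Finite models over a chain are witnessed. We omit the superscript $\mathcal M$ when it is clear.

A *path* $\pi=x_0\varrho_1x_1\dots\varrho_\ell x_\ell$, with $\ell\ge0$, has the label $\varrho_1\dots\varrho_\ell$, the end $x_\ell$ and the weight $\mathrm{wt}(\pi)=\bigotimes_i\varrho_i(x_{i-1},x_i)$. If the model is witnessed or $L$ is complete, induction on $\alpha$ gives
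$$(\langle\alpha\rangle\psi)(x)=\sup_\pi\big(\mathrm{wt}(\pi)\otimes\psi(\mathrm{end}\,\pi)\big),\qquad([\alpha]\psi)(x)=\inf_\pi\big(\mathrm{wt}(\pi)\Rightarrow\psi(\mathrm{end}\,\pi)\big),\tag{2}$$
where $\pi$ ranges over the paths from $x$ whose label is in the language of $\alpha$.

We also use (2) to define $\langle W\rangle\psi$ and $[W]\psi$ for a non-empty regular language $W$. After removing the empty word $\epsilon$, such a language is either empty or the language of a program. Hence, in a witnessed model, the extrema in (2) are attained for every such $W$.

**Example 2.2.** Use the Łukasiewicz t-norm, and call $1-r$ the cost of a transition of weight $r$. Let
$$\varphi_n=[\varrho^*]\langle\varrho\rangle1\wedge[\varrho]^n0.$$
Suppose that $\varphi_n(x)=1-\delta$ in a finite model. By the first conjunct, a path from $x$ of total cost $T$ can be extended at cost at most $T+\delta$. So some path of length $n$ costs at most $(2^n-1)\delta$. By the second conjunct, it costs at least $1-\delta$. Thus $\delta\ge2^{-n}$.

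A chain with the costs $2^{-n},2^{1-n},\dots,2^{-1}$ attains this bound. The greatest value of $\varphi_n$ in finite models is therefore $1-2^{-n}$, although its only constants are $0$ and $1$. ∎

## 3. Tableaux

In this section, we translate between models and tableaux. Fix a formula $\varphi$ and let $N=|\varphi|+1$.

Prefix $\varphi$ with the dummy modality $\langle\{\epsilon\}\rangle$, which does not change its value. To each occurrence of a modality, attach a nondeterministic automaton for its language, with no $\epsilon$-transitions and with an accepting state reachable from every state. We use the position automaton, which has one more state than the program has occurrences of actions. The dummy modality gets one state and no transitions.

An *item* is an occurrence of a non-modal subformula, or an occurrence of a modal subformula together with a state of its automaton. There are at most $N$ items. A modal item is evaluated by (2), using the language accepted from its state. A modal subformula is identified with the item of its initial state. The item of the dummy modality is $q_0$.

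For modal items, $q\xrightarrow{\varrho}q'$ denotes a transition of the automaton. We call $q$ *final* if its state is accepting, and write $\mathrm{body}(q)$ for the argument of its modality. For $r\in L$, put
$$g_{q,r}(v)=r\otimes v\ \text{ if $q$ is a diamond},\qquad g_{q,r}(v)=(r\Rightarrow v)\ \text{ if $q$ is a box}.$$
Then $g_{q,r\otimes r'}=g_{q,r}\circ g_{q,r'}$.

The *sign* $\sigma(q)$ is $+1$ if $q$ lies in the scope of an even number of connectives $\cdot\to a$, and $-1$ otherwise. Positive diamonds and negative boxes are *existential*. The other modal items are *universal*.

Let $\preceq_q$ be $\le$ for positive $q$ and $\ge$ for negative $q$. A *target* for $q$ is a subset of $L$ that is upward closed under $\preceq_q$. By (2), an existential item $q$ satisfies
$$g_{q,\varrho(x,y)}(q'(y))\preceq_q q(x)\ \text{ if } q\xrightarrow{\varrho}q',\qquad \mathrm{body}(q)(x)\preceq_q q(x)\ \text{ if $q$ is final}.\tag{3}$$
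A universal item satisfies the reverse inequalities.

An item $q$ is *within* $e$ if its occurrence is equal to or contained in that of $e$. In this case, let $C_{e,q}:L\to L$ be the composition of the maps of the unary connectives passed in descending from $e$ to $q$, with the outermost applied last. Preimages under $C_{e,q}$ turn targets for $e$ into targets for $q$.

**Definition 3.1.** A *demand* $\Gamma$ assigns a target to each member of a set of modal items, exactly one of which is existential. This member is the *owner* of $\Gamma$.

- For $r\in L$, the demand $\Gamma^r$ is given by $\Gamma^r(q)=g_{q,r}^{-1}(\Gamma(q))$.
- We write $\Gamma\sqsubseteq\Gamma'$ if the domains are equal and $\Gamma(q)\subseteq\Gamma'(q)$ for all $q$.
- A demand is *trivial* if all its targets are $L$.
- A *task* of $\Gamma$ is a pair $(e,q)$ such that $e\in\mathrm{dom}\,\Gamma$ and $q$ is within $e$. If $e$ is the owner, we require $q$ to be within $\mathrm{body}(e)$. We put $\Gamma(e,q)=C_{e,q}^{-1}(\Gamma(e))$. ∎

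**Definition 3.2.** Let $\Gamma$ be a demand with owner $o$. A *segment* for $\Gamma$ consists of a run from $o$ to a final item, labelled $\varrho_1\dots\varrho_\ell$, and sets of tasks $S_0,\dots,S_\ell$, one for each *position* of the run. They must satisfy the following conditions.

- **(S1)** $(e,e)\in S_0$ for every universal $e\in\mathrm{dom}\,\Gamma$, and $(o,\mathrm{body}(o))\in S_\ell$.
- **(S2)** Let $(e,q)\in S_j$. If $q$ is a positive conjunction or a negative disjunction, then $(e,q')\in S_j$ for both arguments $q'$ of $q$. If $q$ has any other propositional main connective, this holds for at least one argument. If $q$ is universal and final, it holds for $q'=\mathrm{body}(q)$.
- **(S3)** If $(e,q)\in S_{j-1}$, $q$ is universal and $q\xrightarrow{\varrho_j}q'$, then $(e,q')\in S_j$.
- **(S4)** If $(e,q)\in S_j$ and $q$ is existential, then either $q$ is final and $(e,\mathrm{body}(q))\in S_j$, or the segment specifies one transition $q\xrightarrow{\varrho}q'$ for this task. This is called an *exit* at position $j$.

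An exit as in (S4) *passes* the task $(e,q')$. It also passes each $(f,u')$ such that $(f,u)\in S_j$, $u$ is universal and $u\xrightarrow{\varrho}u'$. The *output* of the exit is the demand $P$, with owner $q'$, defined on the second components of the passed tasks by
$$P(u')=\bigcap\{\Gamma(f,u')\mid(f,u')\text{ is passed}\}.$$

The segment *fits* $\Gamma$ if the following two conditions hold for every $j$.

- $\Gamma(e,q)\ne\emptyset$ for all $(e,q)\in S_j$.
- There is a valuation of the propositions under which the value of $q$ is in $\Gamma(e,q)$ for all $(e,q)\in S_j$ with $q$ a proposition or a constant. ∎

Conditions (S1)–(S4) depend only on $\mathrm{dom}\,\Gamma$. A segment that fits $\Gamma$ therefore fits every $\Gamma'\sqsupseteq\Gamma$.

**Definition 3.3.** Let $U_0$ be an up-set of $L$. A *tableau for $U_0$* is a set of nodes, each carrying a demand and a segment that fits it. One node, the root, has the demand $\{q_0\mapsto U_0\}$. Each exit, with output $P$, is given a weight $r\in L$ and is *linked* to a node whose demand is $\sqsubseteq P^r$. The link may be omitted if $P^r$ is trivial.

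A tableau is *normal* if it is a tree, each linked exit leads to its own child with demand exactly $P^r$, and each segment has at most $N2^{N^2}$ positions. ∎

**Proposition 3.4.** *A finite tableau for $U_0$ with $s$ positions in total yields a model with $s+1$ states in which $\varphi$ takes a value in $U_0$.*

*Proof.* The states are the positions, with the valuations from Definition 3.2, and one sink with an arbitrary valuation. Within a segment, draw a $\varrho_j$-arc of weight 1 from position $j-1$ to position $j$. For each exit, draw an arc with its action and weight from its position to position 0 of the linked node, or to the sink if there is no link. Let $\varrho(x,y)$ be the greatest weight of a $\varrho$-arc from $x$ to $y$, or 0 if there is none.

Let $x$ be position $j$ of a node with demand $\Gamma$, let $(e,q)\in S_j$, and put $V=\Gamma(e,q)$. We show that $q(x)\in V$, for all nodes simultaneously, by induction on the subformula underlying $q$. The atomic cases hold because segments fit. The propositional cases follow from (S2) and linearity.

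- *Case $q$ is universal.* Since $V\neq\emptyset$, it contains the $\preceq_q$-greatest element of $L$. This is the value that paths of weight 0 contribute to (2). Paths of positive weight follow arcs. For such a path $\pi$ from $x$, accepted from $q$, we show by induction on its length that $g_{q,\mathrm{wt}(\pi)}(\mathrm{body}(q)(\mathrm{end}\,\pi))\in V$.

  For length 0, use (S2). Otherwise, let an accepting run begin with $q\xrightarrow{\varrho}q'$. If the first arc lies within the segment, use (S3). If it is an exit with output $P$ and weight $r$, then $P^r(q')\subseteq g_{q,r}^{-1}(V)$. For an unlinked exit, this set is $L$ and we are done. For an exit linked to a demand $\Gamma'$, apply the inner induction hypothesis to the task $(q',q')$ at position 0, and use $\Gamma'(q')\subseteq P^r(q')$.

  The extremum in (2) is attained, so $q(x)\in V$.

- *Case $q$ is existential.* Consider a node with demand $\Gamma'$ whose owner $o$ belongs to the same occurrence as $q$. By (S1), the induction hypothesis, and (3) applied along the arcs of weight 1,
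$$\text{the value of $o$ at position 0 of that node lies in }\Gamma'(o).\tag{4}$$
  If $q$ is final and $(e,\mathrm{body}(q))\in S_j$, use (3). Otherwise, the task has an exit $q\xrightarrow{\varrho}q'$ of weight $r$ to a state $y$. Then $g_{q,r}(q'(y))\in V$, by (4) or by triviality. Since $\varrho(x,y)\ge r$, we obtain $g_{q,r}(q'(y))\preceq_q g_{q,\varrho(x,y)}(q'(y))\preceq_q q(x)$.

Finally, apply (4) to the root. ∎

**Proposition 3.5.** *Let $U_0$ be an up-set. If $\varphi(x)\in U_0$ in a witnessed model, then there is a normal, possibly infinite, tableau for $U_0$ in which all exits are linked and all targets of demands are non-empty.*

*Proof.* We move the entire weight of each witnessing path onto its first transition. Given a path $y_0\varrho_1\dots\varrho_\ell y_\ell$, let $m_j$ be the weight of its part from $y_j$ to $y_\ell$, and define
$$q^{(j)}=m_j\otimes q(y_j)\ \text{ for positive }q,\qquad q^{(j)}=(m_j\Rightarrow q(y_j))\ \text{ for negative }q.$$
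In both cases $q^{(j)}\preceq_q q(y_j)$.

Say that the path *supports* a demand $\Gamma$ with owner $o$ if its label is accepted from $o$, $\mathrm{body}(o)(y_\ell)\in\Gamma(o)$, and $e^{(0)}\in\Gamma(e)$ for all universal $e\in\mathrm{dom}\,\Gamma$. A supported demand has non-empty targets, and the path of length 0 at $x$ supports the root demand. So it suffices to give each supported demand a short fitting segment, with weights for which every $P^r$ is again supported.

Take an accepting run for the supporting path. Let $S_j$ consist of all tasks $(e,q)$ with $q^{(j)}\in\Gamma(e,q)$. These tasks also satisfy $q(y_j)\in\Gamma(e,q)$, so the segment fits $\Gamma$. Condition (S1) holds by the definition of support.

For (S2), the maps $m_j\otimes\cdot$ and $m_j\Rightarrow\cdot$ are monotone, and hence commute with $\min$ and $\max$. Together with the reverse of (3), this settles conjunctions, disjunctions and universal items. The four cases of a unary connective and a sign follow from
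$$m\otimes(a\Rightarrow v)\le (a\Rightarrow(m\otimes v)),\qquad (m\Rightarrow(a\Rightarrow v))=(a\Rightarrow(m\Rightarrow v)),$$
$$m\otimes(v\Rightarrow a)\le((m\Rightarrow v)\Rightarrow a),\qquad (m\Rightarrow(v\Rightarrow a))=((m\otimes v)\Rightarrow a).$$

For (S3), let $b=\varrho_j(y_{j-1},y_j)$, so that $m_{j-1}=b\otimes m_j$. A positive box satisfies $b\otimes q(y_{j-1})\le q'(y_j)$. A negative diamond satisfies $q'(y_j)\le (b\Rightarrow q(y_{j-1}))$. In both cases $q^{(j-1)}\preceq_q q'^{(j)}$.

For (S4), let $(e,q)\in S_j$ with $q$ existential, and choose a path $\pi$ attaining $q(y_j)$ in (2). If $\pi$ has length 0, then $q$ is final and $q(y_j)=\mathrm{body}(q)(y_j)$, so $(e,\mathrm{body}(q))\in S_j$.

Otherwise, write $\pi=y_j\varrho\,\pi'$, where $\pi'$ starts at $z$. Put $b=\varrho(y_j,z)$ and $m=\mathrm{wt}(\pi')$. Take the first transition of an accepting run for $\pi$ as the exit, and give it the weight $r=b\otimes m$. We check that $\pi'$ supports $P^r$. The condition on the owner holds because $g_{q,r}(\mathrm{body}(q)(\mathrm{end}\,\pi))=q(y_j)\in\Gamma(e,q)$. If $(f,u)\in S_j$ with $u$ universal and $u\xrightarrow{\varrho}u'$, then
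$$(r\Rightarrow(m\otimes u'(z)))\ \ge\ (b\Rightarrow u'(z))\ \ge\ u(y_j)\quad\text{for a positive box},$$
$$r\otimes(m\Rightarrow u'(z))\ \le\ b\otimes u'(z)\ \le\ u(y_j)\quad\text{for a negative diamond}.$$
As $u(y_j)\in\Gamma(f,u)=\Gamma(f,u')$, the conditions on universal items hold too.

Finally, whenever positions $i<j$ have the same set of tasks and the same state of the run, delete positions $i+1,\dots,j$. This preserves all conditions, and eventually leaves at most $N2^{N^2}$ positions. ∎

## 4. The Bounded Model Property

**Theorem 4.1.** *There is an absolute constant $d$ with the following property. Let $\varphi_1,\dots,\varphi_l$ be formulas of $\mathit{fPDL}^-$ of total length $n$ over a BL-chain, and let $x$ be a state of a witnessed model $\mathcal M$. Then there are a model $\mathcal M'$ with at most $2^{2^{dn^5}}$ states and a state $x'$ such that $\varphi_i^{\mathcal M'}(x')=\varphi_i^{\mathcal M}(x)$ for all $i$.*

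We derive the theorem from the next lemma, which allows every long branch to be closed into a loop.

**Lemma 4.2.** *There is a number $H=2^{O(N^5)}$, depending only on $N$, with the following property. Take a tableau for $\{1\}$ as in Proposition 3.5, and a branch of $H$ links from its root. Let its demands be $\Gamma_0$ and $\Gamma_n=P_n^{r_n}$ for $1\le n\le H$, where $P_n$ and $r_n$ are the output and weight of the $n$-th exit. Then $\Gamma_m\sqsubseteq P_n^r$ for some $m<n\le H$ and some $r\in L$.*

*Proof of Theorem 4.1.* Let $a_i=\varphi_i^{\mathcal M}(x)$, and let $\varphi$ be the conjunction of all formulas $\varphi_i\to a_i$ and $a_i\to\varphi_i$. It has the value 1 exactly where every $\varphi_i$ has the value $a_i$. Also, $N=O(n)$.

Take the tableau for $\{1\}$ from Proposition 3.5. On each branch, consider the first exit for which an ancestor and a weight $r$ as in Lemma 4.2 exist. Give this exit the weight $r$, link it to that ancestor, and discard its subtree.

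The remaining nodes form a tableau and have depth less than $H$. Each has at most $N2^{N^2}$ positions and $N^32^{N^2}$ exits. Proposition 3.4 gives the required model. ∎

It remains to prove Lemma 4.2. Fix a branch, call the indices $n$ *stages*, and let $o_n$ be the owner of $\Gamma_n$. All sets $P_n(q)$ and $\Gamma_n(q)$ are non-empty.

The targets for an item are linearly ordered by inclusion. So, for $n\ge1$ and $q\in\mathrm{dom}\,\Gamma_n$, we can fix a *parent* $e\in\mathrm{dom}\,\Gamma_{n-1}$ such that $(e,q)$ is passed and
$$P_n(q)=C_{e,q}^{-1}(\Gamma_{n-1}(e)).$$
Following parents back to the root gives the *lineage* of $(n,q)$. Along it, $\Gamma_n(q)$ is obtained from $\{1\}$ by successive preimages under elementary maps. A *connective step* has a constant of $\varphi$ as its parameter, and an *edge step* has a weight $r_i$.

The *history* $h_n(q)$ is the set of stages $i$, $1\le i\le n$, at which this lineage passes through $o_i$. After such a stage, the lineage moves to a proper subformula. Hence
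$$|h_n(q)|\le N.\tag{5}$$
If two histories share a stage $i$, then both lineages pass through $(i,o_i)$, so the histories agree up to $i$.

Let $B_0=\{1\}$, and let $B_n$ be the lowest block containing one of $r_1,\dots,r_n$. Stage $n$ is a *drop* if $B_n\ne B_{n-1}$. By Lemma 2.1(1), applied to an edge step with parameter in $B_n$ and to all later steps,
$$\text{neither }\Gamma_n(q)\text{ nor }P_{n+1}(q)\text{ splits }B_n^\uparrow.\tag{6}$$

Relative to a block filter $F$, call a non-empty target *full* if it is $L$, *mobile* if it splits $F$, and *rigid* otherwise. By Lemma 2.1(1), all sets preceding a mobile set on a lineage are mobile, and the parameters of all steps leading to it lie in $F$.

**Lemma 4.3.** *Let $F$ be a block filter containing $r_1,\dots,r_n$, and fix an item $q$. All rigid sets among $P_i(q)$ and $\Gamma_i(q)$, for $1\le i\le n$, are equal.*

*Proof.* Every set on a lineage leading to a rigid set differs from $\emptyset$ and $L$. It therefore contains 1 iff its sign is positive.

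By Lemma 2.1(2), an edge step does not change the part of the set outside $F$. After a connective step, this part is determined by the connective, the previous part outside $F$, and the previous sign. The connective steps are those on the way from $q_0$ to $q$, whichever lineage is used. So the sets in question agree outside $F$.

They also agree on $F$, since a rigid set contains $F$ if $q$ is positive and is disjoint from $F$ otherwise. ∎

We now treat branches with many drops and long stretches without drops separately.

**Lemma 4.4.** *Let $k=N+4^N+2$. If the branch has at least $(N+1)(k+1)$ drops, then $\Gamma_m\sqsubseteq\Gamma_n$ for some $m<n$.*

*Proof.* Form $N+1$ disjoint groups of $k+1$ consecutive drops. They span disjoint intervals of blocks, and $\varphi$ has at most $N$ constants. So there are drops $n_0<\dots<n_k$ such that no constant lies in the blocks from $B_{n_k}$ to $B_{n_0}$, inclusive. We work relative to $F=F_{B_{n_k}}$. Every constant in $F$ lies in $A=B_{n_0}^\uparrow$.

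Let $n_0\le n<n_k$, and let $U$ be $\Gamma_n(q)$ or $P_{n+1}(q)$. By (6), $U$ does not split $B_n^\uparrow$. By Lemma 2.1(3), it does not split the non-empty interval $F\setminus F_{B_n}$, which contains no constant and none of $r_1,\dots,r_n$. Consequently, if $U$ is mobile, then
$$B_n^\uparrow\subseteq U\subseteq F_{B_n}\ \text{ for positive }q,\qquad L\setminus F_{B_n}\subseteq U\ \text{ for negative }q.\tag{7}$$

Suppose that $i<k$, $q$ is negative and $\Gamma_{n_i}(q)$ is mobile. We show that $i\le N$.

After stage $n_0$, the lineage has no step $v\mapsto(v\Rightarrow a)$. Indeed, mobility would give $a\in F$, and hence $a\in A$. The range of the map would lie in $A$, which the sets on this part of the lineage do not split. The preimage would then be $\emptyset$ or $L$. Thus the lineage is negative from stage $n_0$ onwards.

Let $u$ be its item at a drop $n_j$ with $1\le j\le i$. By (7), the down-set $P_{n_j}(u)$ contains $r_{n_j}$. If $u$ were a diamond, then $r_{n_j}\otimes v\le r_{n_j}$ would give $\Gamma_{n_j}(u)=L$. So $u$ is a negative box, and hence the owner. Now (5) gives $i\le N$.

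At each of the $4^N+1$ stages $n_i$ with $N<i<k$, all mobile targets of $\Gamma_{n_i}$ are therefore positive. At each such stage, every item is absent or has a full, rigid or mobile target. Choose two of these stages $m<n$ with the same classification. Their full and rigid targets coincide, by Lemma 4.3. For the mobile ones, (7) gives
$$\Gamma_m(q)\subseteq F_{B_m}\subseteq B_n^\uparrow\subseteq\Gamma_n(q).\qquad∎$$

**Lemma 4.5.** *Let $w=N^2$ and $R=3\big((3+N2^w)^N+1\big)$. If none of the stages $n_0+1,\dots,n_0+R^{w+1}$ is a drop, then $\Gamma_m\sqsubseteq P_n^r$ for some $m<n$ among them and some $r\in L$.*

*Proof.* Let $B=B_{n_0}$, with its group $G$ and map $\lambda$, and work relative to $F_B$. In this proof, histories are restricted to stages after $n_0$. For the stages of the stretch, define the cost and the total cost by
$$c_i=-\lambda(r_i)\ge0,\qquad T_n=\sum_{n_0<i\le n}c_i.$$

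*Step 1: a formula for mobile targets.* For each mobile $\Gamma_{n_0}(e)$, fix $X_e$ with $\Gamma_{n_0}(e)=\mathrm{cut}(\sigma(e),X_e)$. This is possible by (6) and Lemma 2.1(4).

Suppose that $P_n(q)$ is mobile. Call the item $e$ of its lineage at stage $n_0$ its *origin*. By Lemma 2.1(4), an edge step of cost $c$ translates the up-set by $+c$ for the owner and by $-c$ for a universal item. The connective steps translate it by a total amount $\kappa(e,q)$ that depends only on $e$ and $q$. Hence
$$P_n^{r_n}(q)=\mathrm{cut}\Big(\sigma(q),\ X_e+\kappa(e,q)+2\sum_{i\in h_n(q)}c_i-T_n\Big).\tag{8}$$
The same formula gives $P_n^r(q)$ for any $r\in F_B$, if $c_n$ is replaced by $-\lambda(r)$ in both sums. A larger translation gives a smaller set.

*Step 2: separating permanent and recent history.* Let $E_n$ be the union of the histories at stage $n$. Then $|E_n|\le w$ and $E_{n+1}\subseteq E_n\cup\{n+1\}$. In particular, $i\in E_n$ implies $i\in E_{n'}$ whenever $i\le n'\le n$.

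Choose the largest $k\le w+1$ such that some $k$-element set $K$ is contained in $E_n$ throughout some interval $I$ of $R^{w+1-k}$ stages of the stretch. The value $k=0$ qualifies, and $k=w+1$ does not. Put $t=R^{w-k}$. By maximality,
$$\text{if }n-t,\,n\in I\text{ and }i\in E_n\setminus K,\text{ then }i>n-t.\tag{9}$$
All elements of $K$ are at most $\min I$. Divide $I$ into $R/3$ *windows* of $3t$ consecutive stages.

*Step 3: every window contains a balanced moment.* Let $s$ be the first stage of a window. For $n>s$, define the *excess* of $q\in\mathrm{dom}\,\Gamma_n$ by
$$\xi_n(q)=2\sum_{i\in h_n(q),\ i>s}c_i-(T_n-T_s).$$
Write $\xi_n(q;c)$ for this expression with $c_n$ replaced by $c$. We claim that there are $n$ and $c\in G$ such that
$$s+t\le n\le s+2t,\qquad 0\le c\le c_n,\qquad \xi_n(q;c)\le0\ \text{ for all }q\in\mathrm{dom}\,\Gamma_n.\tag{10}$$

If no excess is positive at stage $s+t$, take $n=s+t$ and $c=c_n$.

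Otherwise, choose an item with positive excess at that stage, and let $j$ be the first element of its history after $s$. At each stage from $s+t$ onwards, call an item *marked* if its history contains $j$. Since histories that share $j$ agree up to $j$, this is the first element after $s$ in the history of every marked item.

By (9), no item is marked at stage $s+2t$. Let $n$ be the first stage after $s+t$ at which no marked item has positive excess. Then $n\le s+2t$. Let $\mu>0$ be the largest excess of a marked item at stage $n-1$, attained by $q^*$.

Let $q'$ be unmarked at stage $n-1$. Its history shares no stage after $s$ with that of $q^*$, since otherwise it would contain $j$. Thus $\xi_{n-1}(q')+\xi_{n-1}(q^*)\le0$, that is, $\xi_{n-1}(q')\le-\mu$.

Take $c=\min\{\mu,c_n\}$. An item $q$ at stage $n$ is marked iff its parent is. The value $\xi_n(q;c)$ is the excess of its parent plus $c$ if $q=o_n$, and minus $c$ otherwise. There are three cases.

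- If $q$ is unmarked, then $\xi_n(q;c)\le-\mu+c\le0$.
- If $q$ is marked, and $c=c_n$ or $q=o_n$, then $\xi_n(q;c)\le\xi_n(q)\le0$.
- If $q$ is marked, $c=\mu$ and $q\ne o_n$, then $\xi_n(q;c)\le\mu-c=0$.

This proves (10).

*Step 4: closing the loop.* Choose a stage and a cost as in (10) for every window. The *profile* of such a stage $n$ records, for each item $q$, whether $q$ is absent or $P_n(q)$ is full, rigid or mobile. In the mobile case it also records the origin and $h_n(q)\cap K$.

There are at most $(3+N2^w)^N<R/3$ profiles. So two chosen stages $m<n$ have the same profile. Let $s$ and $c$ belong to the window of $n$. Then $m<s$. Since $0\le c\le c_n$, there is $r\in F_B$ with $\lambda(r)=-c$.

If $P_n(q)$ is full or rigid, then $P_m(q)=P_n(q)$ by Lemma 4.3. By Lemma 2.1(1) and (2), edge steps with parameters in $F_B$ leave this set unchanged. Hence $\Gamma_m(q)=P_n^r(q)$.

Suppose that $P_n(q)$ is mobile, with origin $e$. Put
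$$z=\kappa(e,q)+2\sum_{i\in h_n(q)\cap K}c_i.$$
The profiles agree and costs are non-negative, so (8) describes $\Gamma_m(q)$ by a translation of $X_e$ by at least $z-T_m$.

By (9), every element of $h_n(q)\setminus K$ is greater than $s$. So $P_n^r(q)$ is described by a translation of $X_e$ by
$$z-T_s+\xi_n(q;c)\ \le\ z-T_s\ \le\ z-T_m.$$
Therefore $\Gamma_m(q)\subseteq P_n^r(q)$. ∎

*Proof of Lemma 4.2.* Let $D=(N+1)(N+4^N+3)$ and $H=D(R^{w+1}+1)$. Then $H=2^{O(N^5)}$. A branch of $H$ links has either at least $D$ drops or $R^{w+1}$ consecutive stages without a drop. In the first case apply Lemma 4.4 and take $r=r_n$. In the second case apply Lemma 4.5. ∎

**Remark 4.6.** The proof needs the extrema in (2) to be attained only for the finitely many items. Some assumption of this kind is necessary under the Gödel and product t-norms, as a familiar example shows (cf. [11]). The formula $\neg[\varrho]p\wedge[\varrho]\neg\neg p$ has the value 1 at a state whose successors have weight 1 and give $p$ the values $1,\frac12,\frac13,\dots$. In every finite model, its value is 0. ∎

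## 5. Decidability and Complexity

In this section $L=[0,1]$, and all constants are rational and written in binary.

**Corollary 5.1.** *Let $\otimes$ be a continuous t-norm that is first-order definable without parameters in the ordered field of reals. Given formulas $\varphi_1,\dots,\varphi_l$ of $\mathit{fPDL}^-$, the set of tuples $(\varphi_1(x),\dots,\varphi_l(x))$ occurring in witnessed models is semialgebraic, and a description of it is computable. In particular, the following problems are decidable over witnessed models:*

- *satisfiability to a given rational degree, and validity;*
- *whether $\varphi_1\le\varphi_2$ at all states, and whether $\varphi_1=\varphi_2$ at all states.*

This covers the Gödel, Łukasiewicz and product t-norms, and their finite ordinal sums with rational endpoints.

*Proof.* Let $s$ be the bound in Theorem 4.1. Adding isolated states changes no values, so we may consider models with exactly $s$ states. Restricted to the symbols in the formulas, these models are the points of a finite-dimensional cube.

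Deleting a cycle in the product of a model and an automaton does not decrease the weight of a path. Thus only paths of length polynomial in $s$ and the formula length matter in (2). Dynamic programming on the path length computes all values by a circuit over $\min,\max,\otimes,\Rightarrow$ whose size is polynomial in the same quantities.

The required set is the image of the cube under this circuit. Tarski's quantifier elimination for the ordered field of reals completes the proof. ∎

**Theorem 5.2.** *Let $\otimes$ be the Łukasiewicz t-norm, and let $\varphi$ range over formulas of $\mathit{fPDL}^-$.*

1. *The values of $\varphi$ in arbitrary models are exactly its values in models of the size given in Theorem 4.1. They form a closed interval with computable rational endpoints.*
2. *Let $\deg(\varphi)$ be the greatest of these values. Deciding whether $\deg(\varphi)\ge b$ for a given rational $b$ is in 2NEXPTIME. It is EXPTIME-hard already for $b=1$.*

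*Proof.* The circuit in Corollary 5.1 now computes a continuous piecewise linear function with rational coefficients. Its image, which is the set of values in witnessed models, is therefore a closed interval with computable rational endpoints. For the first assertion, it remains to approximate any value $\varphi^{\mathcal M}(x)$ by values in witnessed models.

Fix an integer $m\ge1$. For a path $\pi$ from $x$, let $T(\pi)$ be the sum of the costs $1-r$ of its transitions, and put $T_m(\pi)=\lfloor mT(\pi)\rfloor/m$. Let $\mathcal M_m$ have these paths as its states, with
$$p(\pi)=\lfloor m\,p^{\mathcal M}(\mathrm{end}\,\pi)\rfloor/m,\qquad \varrho(\pi,\pi\varrho y)=1-\big(T_m(\pi\varrho y)-T_m(\pi)\big).$$
All other transitions have weight 0.

The rounded costs telescope. Hence each path of $\mathcal M$ from $\mathrm{end}\,\pi$ and its copy from $\pi$ differ in weight by at most $1/m$, whatever their length. All other paths of $\mathcal M_m$ have weight 0. Induction using (2) gives
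$$|\psi^{\mathcal M_m}(\pi)-\psi^{\mathcal M}(\mathrm{end}\,\pi)|\le|\psi|/m.$$
Each program and each formula takes only finitely many values in $\mathcal M_m$, so $\mathcal M_m$ is witnessed. This proves the first assertion.

For the upper bound, guess the linear piece used by each gate of the circuit. Then solve the resulting linear program, which has doubly exponential size.

For the lower bound, recall that satisfiability in classical test-free PDL is EXPTIME-hard [9]. Take a classical formula in negation normal form. A classical model of it is a fuzzy model in which it has the value 1. Conversely, suppose that it has the value 1 in a finite fuzzy model. Keep the transitions of weight 1, and make a proposition true where its value is 1. By induction, each subformula is classically true wherever it had the value 1. ∎

**Theorem 5.3.** *Let $\otimes$ be the Łukasiewicz t-norm. Given a formula $\varphi$ of $\mathit{fPDL}^-$ and $k$ in unary, a rational number within $2^{-k}$ of $\deg(\varphi)$ can be computed in polynomial space. This approximation problem is PSPACE-hard.*

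The upper bound rests on the following lemma: a tolerance at the root can be made to grow exponentially along every branch. Put $\gamma=2^{-k}$ and $\delta=\gamma/(6N)$.

**Lemma 5.4.** *Under the Łukasiewicz t-norm, if $\deg(\varphi)\ge b$ with $b\in[0,1]$, then there is a normal tableau for $[b-\gamma,1]\cap L$ of depth less than $6N(k+1)$ whose weights are multiples of $\delta$.*

*Proof.* By Theorem 5.2 and Proposition 3.5, there is a normal tableau for $[b,1]$ with all exits linked and all targets non-empty. Put
$$y_n=\gamma\Big(1+\frac1{6N}\Big)^n,\qquad\eta_0=0,\qquad\eta_n=y_n-y_{n-1}=\frac{y_{n-1}}{6N}\ge\delta\quad(n\ge1).$$
Replace the weight $r$ of each exit leading to depth $n$ by $r'$, obtained by rounding $\max\{0,r-\eta_n\}$ down to a multiple of $\delta$. Then $0\le r-r'\le2\eta_n$, and either $r'\le r-\eta_n$ or $r'=0$. Keep the segments, and recompute the demands from the root target $[b-\gamma,1]\cap L$.

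Along a branch, let $\Gamma_n=P_n^{r_n}$ be the old demands and $\Gamma'_n$ the new ones. Let $U^{+x}$ be the set of points of $L$ within distance $x$ of some point of $U$. Let $j(q)\le N$ count the existential modal occurrences that contain $q$, including its own if $q$ is existential. We claim that
$$\Gamma'_n(q)\supseteq\Gamma_n(q)^{+x_n(q)},\qquad\text{where }x_n(q)=y_n-3j(q)\eta_n\ge y_n/2.\tag{11}$$

This holds for $n=0$. For the induction step, let $(e,q)$ be any task passed by the $n$-th exit, and put $x=x_{n-1}(e)$. Since $C_{e,q}$ is 1-Lipschitz, $\Gamma'_{n-1}(e,q)\supseteq P_n(q)^{+x}$. So it suffices to show that $g_{q,r'}$ maps $\Gamma_n(q)^{+x_n(q)}$ into $P_n(q)^{+x}$.

- *Case $q$ is universal.* Here $j(e)\le j(q)$, so $x_n(q)\le x+\eta_n$. If $|v'-v|\le x+\eta_n$, then $(r'\Rightarrow v')\ge(r\Rightarrow v)-x$ and $r'\otimes v'\le (r\otimes v)+x$. These inequalities handle positive boxes and negative diamonds, respectively.
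- *Case $q$ is the owner.* Here $j(e)\le j(q)-1$, so $x_n(q)\le x-2\eta_n$. Use $|g_{q,r'}(v')-g_{q,r}(v)|\le|v'-v|+2\eta_n$.

This proves (11). In particular $\Gamma_n\sqsubseteq\Gamma'_n$, so all segments still fit.

For $n=6N(k+1)$ we have $y_n\ge2$, and hence $x_n(q)\ge1$. The new demands at this depth are trivial, and the links to them can be omitted. ∎

*Proof of Theorem 5.3.* Let $b\in[0,1]$ be a multiple of $\gamma$. We search nondeterministically and depth first for a tableau as in Lemma 5.4.

Every non-empty target is a closed interval. Its endpoints are multiples of $1/M$, where $M$ is a common denominator of $\delta$ and the constants. Thus a demand takes polynomial space.

A segment can be guessed position by position. Conditions (S1)–(S4) involve at most two consecutive positions, and fitting is checked by intersecting intervals. Each level of the recursion stores one demand, two positions, a position counter and the current exit with its weight. The recursion depth is polynomial. By Savitch's theorem, the search can be carried out in deterministic polynomial space.

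The search succeeds if $\deg(\varphi)\ge b$, by Lemma 5.4. It succeeds only if $\deg(\varphi)\ge b-\gamma$, by Proposition 3.4. Trying the values $b$ in turn, we find the largest successful one, which is within $\gamma$ of $\deg(\varphi)$.

For hardness, we reduce from satisfiability in the modal logic K, which is PSPACE-hard [13]. Consider a finite set of K-formulas in negation normal form, of modal depth at most $h$. We claim that it is classically satisfiable if all its members have value at least $1-\theta$ at a state of a finite model, where $2^h\theta<1/2$.

Use induction on $h$. Decomposing conjunctions and disjunctions leaves literals and modal formulas of value at least $1-\theta$. The literals are consistent because $\theta<1/2$. Each diamond has a witness reached with weight at least $1-\theta$. There its body and the bodies of all the boxes have value at least $1-2\theta$, so the induction hypothesis applies.

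Thus a K-formula of depth $h$ has degree 1 if it is satisfiable, and degree at most $1-2^{-h-1}$ otherwise. Taking $k=h+3$ distinguishes the two cases. ∎

**Remark 5.5.** The first assertion of Theorem 5.2 fails with unrestricted implication. We adapt the halving construction of [3]. Let $\chi=(\neg p\to p)$, which has the value $\min\{1,2p\}$, and consider
$$(p\to\tfrac12)\wedge(\tfrac12\to p)\wedge[\varrho^*]\big(\langle\varrho\rangle1\wedge(p\to[\varrho]\chi)\wedge(\langle\varrho\rangle\chi\to p)\big).$$
It has the value 1 at the start of an infinite chain of transitions of weight 1 along which $p$ takes the values $\frac12,\frac14,\dots$. In a finite model, the value 1 would force such a chain, which is impossible.

The assertion also fails with tests, because $[\psi?]\psi'$ has the value of $\psi\to\psi'$. So each of the two constructors that Nguyen excludes to obtain invariance also destroys the finite model property. ∎

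## 6. Related Work and Discussion

The logic and its semantics come from Nguyen [17], who studies invariance and the Hennessy–Milner property. His later work treats fuzzy directed simulations [18] and the minimization of a given finite model [19]. Theorem 4.1 has a different purpose: it preserves finitely many formulas and bounds the new model independently of the original one.

Teheux [23] studied PDL over finite Łukasiewicz chains with crisp transitions. Sedlár allowed many-valued transitions, proving decidability over finite FL-algebras [21] and EXPTIME-completeness over finite Łukasiewicz chains [22]. These logics have unrestricted implication, but the filtration bound in [21] grows with the number of truth values. Our bound is uniform over all BL-chains. Manoorkar and Poiger [14] proved decidability for a PDL with program costs whose modalities are indexed by natural numbers. We know of no earlier published decidability result for a logic with iteration whose formulas and transitions both range over $[0,1]$ under the Łukasiewicz or product t-norm.

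Hájek [11] obtained finite models from witnessed models for fuzzy description logic without iteration, where the modal depth bounds the depth of the model. The closest result that reaches unbounded depth is the EXPTIME procedure for non-expansive fuzzy $\mathcal{ALC}$ with TBoxes [10]. Its propositional connectives match the Łukasiewicz case of ours, and its threshold assertions correspond to our targets. Its modalities do not accumulate weights, and we do not allow TBoxes, so neither result contains the other. Modalities that multiply and divide by edge weights also occur in the quantitative $\mu$-calculus of Fischer, Grädel and Kaiser [8], who study model checking.

Several devices in our proofs are borrowed. Tableaux for PDL go back to Pratt [20], and depth-first search in polynomial space to Ladner [13]. Proposition 3.5 resembles weight pushing in weighted automata [15]. Step 2 of Lemma 4.5 is a simple form of the sunflower argument [7]. Rounding accumulated costs, as in Theorem 5.2, is familiar from the digitization of timed systems [12]. For continuous t-norms, the block decomposition goes back to Mostert and Shields [16]. The main new arguments are the balancing step in Lemma 4.5 and the growth of tolerance in Lemma 5.4.

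## 7. Conclusions

The fragment of fuzzy PDL that Nguyen isolated for its invariance under fuzzy bisimulations also has a bounded model property, for witnessed models over every BL-chain. With rational constants, this makes witnessed reasoning decidable under the three basic t-norms. Under the Łukasiewicz t-norm no witnessing assumption is needed, and approximation is easier than exact satisfiability unless PSPACE equals EXPTIME.

We have not determined the exact complexity of Łukasiewicz satisfiability, which lies between EXPTIME and 2NEXPTIME. We also leave open decidability for non-witnessed product models, reasoning from global assumptions, and the bounded model property for linear residuated lattices that are not BL-chains.

## Appendix A. Proof of Lemma 2.1

By the block decomposition, $x\otimes y$ lies in the lower of the blocks of $x$ and $y$. The value $x\Rightarrow y$ is 1 if $x\le y$, and lies in the block of $y$ otherwise.

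If $a$ is in a higher block than $v$, the three elementary maps send $v$ to $v$, $v$ and $1$, respectively. If $a$ is in a lower block than $v$, they send it to $a$, $1$ and $a$.

Assertions 1 and 2 follow directly. Under the hypothesis of assertion 3, $g$ is either the identity on $J$ or constant on $J$, which proves that assertion.

For assertion 4, suppose that $U$ splits $F_B$ but not $B^\uparrow$. For $v\in F_B$, membership in $U$ then depends only on $\lambda(v)$. If $U$ is an up-set, it is contained in $F_B$. If it is a down-set, it contains $L\setminus F_B$. In either case $U=\mathrm{cut}(\sigma,X)$, where $X$ is the upward closure of $\{\sigma\lambda(v)\mid v\in U\cap F_B\}$.

Now suppose that $\mathrm{cut}(\sigma,X)$ splits $F_B$, and let $a\in F_B$. The set $\{z\in G\mid\sigma z\in X\}$ is an up-set or a down-set that splits $\Lambda$. Hence $\sigma\,\mathrm{cl}(z)\in X$ iff $\sigma z\in X$.

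By (1), an element $v\in F_B$ therefore belongs to the respective preimage iff
$$\sigma(\lambda(v)+\lambda(a))\in X,\qquad\sigma(\lambda(v)-\lambda(a))\in X,\qquad\sigma(\lambda(a)-\lambda(v))\in X.$$
These are the stated conditions.

Finally, let $v\notin F_B$. The first two maps fix $v$, so $v$ belongs to their preimages iff $\sigma=-1$. The third map sends $v$ to 1, which belongs to $\mathrm{cut}(\sigma,X)$ iff $\sigma=+1$. This also agrees with the stated formulas. ∎
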